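\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{asm}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{prb}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vF}{\mathbf{F}}
\newcommand{\vE}{\mathbf{E}}
\newcommand{\veta}{\boldsymbol{\eta}}
\newcommand{\vrho}{\boldsymbol{\rho}}

\begin{document}

\title{Exact passivity thresholds for the local stability of vehicular admission control in urban traffic networks}
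\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vehicular admission control (VAC) protects an urban network from congestion by metering the trips that start in each region. Ramp, Kasis and Timotheou proved that decentralized, input strictly passive VAC schemes locally stabilize a network with concave macroscopic fundamental diagrams if their passivity indices are large enough. This paper determines how large the indices must be. We define a margin for a given network, interior operating point and vector of indices. If the margin is positive, all schemes of their class with these indices achieve local asymptotic stability. If it is negative, the network is destabilized by polynomial schemes of order at most two from the same class. The result allows density-dependent routing and operating points at corners of the diagrams. For constant routing, we also give a closed-form threshold that uses only the slope bounds and the transfer fraction of one region. Exceeding it in every region ensures local stability on any graph and under any constant transfer delays. Conversely, one region below its threshold can destabilize a suitable ring of free-flowing regions. On the 6-region benchmark, the certified indices fall by factors between 2.6 and 3.5.
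\end{abstract}

\section{Introduction\label{sec:intro}}

\IEEEPARstart{A}{n} urban region discharges fewer vehicles once its density passes a critical value, so congestion tends to reinforce itself. The \textit{macroscopic fundamental diagram} (MFD) describes this effect by relating the outflow of a region to its density \cite{Daganzo,Geroliminis}. \textit{Vehicular admission control} (VAC) counters it by holding vehicles at their origins. Since throughput is largest at the critical density, the most useful operating points lie on the edge of congestion. For the commonly used triangular MFD they also lie at a corner, where the dynamics have no linearization.

Ramp, Kasis and Timotheou \cite{RKT} studied networks of regions with uncertain concave MFDs. Each region runs its own nonlinear VAC scheme, which is assumed to be input strictly passive with some index $\eta_i$. Their main theorem gives local stability when $\eta_i$ exceeds the Lipschitz constant of the regional MFD plus a term for every incoming and outgoing edge. This condition is only sufficient. It counts the free-flow branch of an MFD as destabilizing, and it can grow without bound with the number of neighbours. The gap matters because $\eta_i$ is a feedback gain, and high gains quickly exhaust the available range of admission rates.

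Sufficient conditions of this kind come from the theory of dissipative interconnections \cite{MoylanHill}, in which weighted sums of storage functions lead to diagonal stability tests \cite{Arcak,ArcakSontag}. Flow networks can also be analysed through monotonicity \cite{Como}, but that property fails in congestion and for general dynamic controllers. Regarding necessity, Colgate and Hogan \cite{Colgate} proved a converse passivity theorem for linear systems, and Stramigioli \cite{Stramigioli} showed that a passive environment can extract large amounts of energy from a nonpassive system. For linear plants with structured time-varying uncertainty, diagonal scaling is necessary for input-output stability \cite{MegretskiTreil,Shamma}. Khong and van der Schaft \cite{Khong} obtained input-output converse passivity theorems for a class of linear plants, and pointed to state-space and network versions as further problems. A converse to \cite{RKT} needs more than these results provide. The plant is nonsmooth, the property in question is Lyapunov stability, and the controllers must be decentralized, finite-dimensional, time-invariant and stable under every constant input.

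\noindent\textbf{Contributions.}\quad For the VAC class of \cite{RKT} and any interior operating point, we prove the following.
\begin{enumerate}[(i)]
\item \textit{An exact condition} (Theorem~\ref{thm:exact}). We define a margin $m(\veta)$ such that all schemes with indices exceeding $\veta$ give local asymptotic stability if and only if $m(\veta)\geq0$. Necessity is proved by constructing passive polynomial oscillators that destabilize the network. The theorem contains \cite[Thm.~1]{RKT}. It also covers continuously differentiable density-dependent splits, which are left to future work in \cite{RKT}.
\item \textit{A sharp local condition} (Theorem~\ref{thm:local}). For constant splits, we give a closed-form threshold that requires no data from neighbouring regions and tolerates arbitrary constant transfer delays. Wherever it is positive, it cannot be lowered in even one region without losing the guarantee on some network.
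\end{enumerate}
The sufficiency proofs use classical tools, which are credited where they appear. The main new elements are the destabilizing construction, the threshold, and the proof of its sharpness.

\noindent\textbf{Paper structure.}\quad Sections~\ref{sec:problem} and \ref{sec:schemes} describe the network and the controllers. Section~\ref{sec:stability} states the two theorems. Section~\ref{sec:examples} evaluates them in several settings, Section~\ref{sec:numerical} treats the 6-region network of \cite{RKT}, and Section~\ref{sec:conclusions} concludes. The lemmas and theorems are proved in the appendices.

\noindent\textbf{Notation.}\quad We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum of absolute values, $\mathbf{1}$ for the vector of ones and $\mathbf{1}_j$ for the $j$th unit vector. Vector inequalities are componentwise. The mean of a $\pi$-periodic function $f$ is $\langle f\rangle$. A star marks an equilibrium value.

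\section{Problem Formulation\label{sec:problem}}

\subsection{Model description}
The regions $\cN=\{1,\dots,n\}$ are the nodes of a directed graph with edge set $\cE$ and no self-loops. Region $i$ has predecessors $\cP_i$, successors $\cS_i$, length $L_i>0$ and density $\rho_i\in[0,\rho_i^J]$. Its outflow is $g_i(\rho_i)$, of which a fraction $w_{il}\geq0$ moves to $l\in\cS_i$. The \textit{transfer fraction} is
\begin{equation*}
\sigma_i=\sum_{l\in\cS_i}w_{il}\leq1,
\end{equation*}
and the remaining fraction consists of completed trips. With admitted demand $u_i$, the densities obey
\begin{equation}\label{eq:model}
L_i\dot\rho_i=-g_i(\rho_i)+\sum_{j\in\cP_i}w_{ji}g_j(\rho_j)+u_i,\quad i\in\cN.
\end{equation}
Solutions are considered while $\vrho\in\cB=\prod_i[0,\rho_i^J]$.

\begin{asm}\label{asm:model}
Each $g_i$ is nonnegative, concave and Lipschitz with constant $\ell_i$. Each split $w_{ij}$ is a continuously differentiable function of $\vrho$ on $\cB$.
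\end{asm}

Assumption~\ref{asm:model} holds throughout. The model of \cite{RKT} is the case of constant splits and $g_i=(L_i/l_i)f_i+d_i$, where $l_i$ is the mean trip length, $f_i$ is a nominal diagram and $d_i$ is the uncertainty. If $f_i$ and $d_i$ have Lipschitz constants $v_i^L$ and $v_i^{d,L}$, then $\ell_i=(L_i/l_i)v_i^L+v_i^{d,L}$.

\subsection{Problem statement}
\begin{prb}\label{prb}
For the network \eqref{eq:model} under decentralized passive VAC:
\begin{enumerate}[(i)]
\item characterize the passivity indices that guarantee local asymptotic stability of a given operating point;
\item find a threshold that each region can compute from its own uncertain MFD and splits, that is valid on all graphs, and that cannot be lowered.
\end{enumerate}
\end{prb}

\section{Vehicular Admission Control Schemes\label{sec:schemes}}

\subsection{Equilibrium points}
Fix $\vrho^*$ in the interior of $\cB$, and let $\mathbf{u}^*$ be the input that makes it an equilibrium of \eqref{eq:model}. In the deviations $\ve=\vrho-\vrho^*$ and $\mathbf{v}=\mathbf{u}-\mathbf{u}^*$, the model reads
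\begin{equation}\label{eq:dev}
L_i\dot e_i=-F_i(\ve)+v_i,
\end{equation}
where $\vF$ is Lipschitz and $\vF(\mathbf{0})=\mathbf{0}$. By concavity, $g_i$ has a left derivative $\alpha_i$ and a right derivative $\beta_i\leq\alpha_i$ at $\rho_i^*$. Put
\begin{align*}
h_i(s)&=g_i(\rho_i^*+s)-g_i(\rho_i^*),\\
\hat h_i(s)&=\alpha_i\min\{s,0\}+\beta_i\max\{s,0\}.
\end{align*}
Since $h_i(s)=\hat h_i(s)+o(|s|)$, we have
\begin{equation}\label{eq:expansion}
\vF(\ve)=\hat{\vF}(\ve)+o(|\ve|),
\end{equation}
where
\begin{align*}
\hat F_i(\ve)={}&\hat h_i(e_i)-\sum_{j\in\cP_i}w_{ji}(\vrho^*)\hat h_j(e_j)\\
&-\sum_{j\in\cP_i}g_j(\rho_j^*)\nabla w_{ji}(\vrho^*)^T\ve.
\end{align*}
This map is Lipschitz, separable and positively homogeneous. That is, with $\hat F_{ij}(s)=\hat F_i(s\mathbf{1}_j)$ and $t\geq0$,
\begin{equation}\label{eq:separable}
\hat F_i(\ve)=\sum_{j\in\cN}\hat F_{ij}(e_j),\qquad \hat F_{ij}(ts)=t\hat F_{ij}(s).
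\end{equation}

\subsection{Passive admission control schemes}
Region $i$ measures its own density and applies
\begin{equation}\label{eq:vac}
\dot x_i=\chi_i(x_i,e_i),\qquad v_i=y_i(x_i,e_i),
\end{equation}
with $x_i\in\R^{n_i}$. The map $\chi_i$ is locally Lipschitz, $y_i$ is continuous, and both vanish at the origin. Static schemes have $n_i=0$. The following is the controller class of \cite[Sec.~III]{RKT}, with the equilibrium shifted to the origin.

\begin{defi}\label{def:adm}
The scheme \eqref{eq:vac} is \emph{admissible with index} $\eta_i>0$ if:
\begin{enumerate}[(i)]
\item for each constant input it has a unique equilibrium state, which is locally asymptotically stable;
\item there is a continuously differentiable, positive definite function $V_i(x_i)$ such that, near $(x_i,e_i)=(0,0)$,
\begin{equation}\label{eq:passive}
\dot V_i\leq-e_iv_i-\eta_ie_i^2.
\end{equation}
\end{enumerate}
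\end{defi}

For example, the proportional scheme $v_i=-Ke_i$ is admissible with any index $\eta_i\in(0,K]$.

\subsection{Integrator-passive admission control schemes}
As in \cite{RKT}, any subset of the regions may add an integrator to an admissible scheme:
\begin{equation}\label{eq:int}
v_i=y_i(x_i,e_i)+\zeta_i,\qquad \upsilon_i\dot\zeta_i=-e_i,\qquad\upsilon_i>0.
\end{equation}
Define the regional storage $W_i=\frac12L_ie_i^2+V_i+\frac12\upsilon_i\zeta_i^2$, omitting the last term if there is no integrator. In both cases, \eqref{eq:dev} and \eqref{eq:passive} give, near the origin,
\begin{equation}\label{eq:Wdot}
\dot W_i\leq-\eta_ie_i^2-e_iF_i(\ve).
\end{equation}

\subsection{Oscillatory admission control schemes}
The necessity results use one family of schemes. We drop the region index. Take a nonzero trigonometric polynomial with period $\pi$ and zero mean,
\begin{equation}\label{eq:phi}
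\phi(\theta)=\sum_{l=1}^{D}\operatorname{Re}\big(c_l\exp(2\mathrm{i}l\theta)\big),\qquad c_l\in\mathbb{C}.
\end{equation}
For $x=(x',x'')\in\R^2$, define the polynomials
\begin{align*}
\Pi(x)&=\sum_{l=1}^{D}|x|^{2(D-l)}\operatorname{Re}\big(c_l(x'+\mathrm{i}x'')^{2l}\big),\\
E(x)&=|x|^2\,\Pi(x).
\end{align*}
In polar coordinates $(r,\theta)$ and with $d=2D+2$, these are $\Pi=r^{d-2}\phi(\theta)$ and $E=r^d\phi(\theta)$. For $K>\eta>0$, consider
\begin{subequations}\label{eq:osc}
\begin{align}
\dot x&=Jx+\kappa x,\qquad v=-K\big(e-E(x)\big),\\
\kappa&=\Pi(x)\big[(K-2\eta)e-(K-\eta)E(x)\big],
\end{align}
\end{subequations}
where $J$ is the counterclockwise rotation by $\pi/2$. The phase of $x$ acts as a clock, and its amplitude records the energy absorbed from the region. The output steers the density deviation towards the periodic reference $E$.

\begin{lem}\label{lem:osc}
The scheme \eqref{eq:osc} is admissible with index $\eta$. Inequality \eqref{eq:passive} holds globally with storage $|x|^2/2$, and $x=0$ is globally asymptotically stable for every constant input.
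\end{lem}
\begin{proof}
See Appendix~\ref{app:osc}.
\end{proof}

\section{Traffic Network Stability\label{sec:stability}}

\subsection{An exact condition}
For weights $\vp>\mathbf{0}$, let
\begin{equation*}
Q_{\vp}(\ve)=\sum_{i\in\cN}p_ie_i\big(\eta_ie_i+\hat F_i(\ve)\big).
\end{equation*}
The \textit{margin} of the operating point is
\begin{equation}\label{eq:margin}
m(\veta)=\sup_{\vp>\mathbf{0}}\ \inf_{\ve\neq\mathbf{0}}\ \frac{Q_{\vp}(\ve)}{\sum_ip_ie_i^2}.
\end{equation}
It is positive exactly when some $Q_{\vp}$ is positive definite. It is nondecreasing in each $\eta_i$, and
\begin{equation}\label{eq:shift}
m(\veta+\epsilon\mathbf{1})=m(\veta)+\epsilon.
\end{equation}

\begin{thm}\label{thm:exact}
Let Assumption~\ref{asm:model} hold, let $\vrho^*$ be an interior operating point, and let $\veta>\mathbf{0}$.
\begin{enumerate}[(i)]
\item If $m(\veta)>0$, the closed-loop equilibrium is locally asymptotically stable for all admissible schemes with indices $\veta$, with or without the integrators \eqref{eq:int}.
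\item If $m(\veta)<0$, there are admissible schemes with indices $\veta$, each proportional or of the form \eqref{eq:osc}, for which the closed-loop equilibrium is unique and Lyapunov unstable. Moreover, there is an open set of initial states, with the equilibrium on its boundary, from which no solution converges to the equilibrium.
\end{enumerate}
Consequently, the equilibrium is locally asymptotically stable for all admissible schemes with indices $\veta'>\veta$ if and only if $m(\veta)\geq0$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

The weights $\vp$ certify a positive margin. A negative margin also has a finite certificate. Define
\begin{equation}\label{eq:T}
T_j(\vz)=\eta_jz_j^2+\sum_{i\in\cN}z_i\hat F_{ij}(z_j).
\end{equation}
For constant splits this is
\begin{equation}\label{eq:Tconst}
T_j(\vz)=\eta_jz_j^2+\hat h_j(z_j)\Big(z_j-\sum_{i\in\cS_j}w_{ji}z_i\Big).
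\end{equation}
By \eqref{eq:separable}, the substitution $z_i=p_ie_i$ gives
\begin{equation}\label{eq:QT}
Q_{\vp}(\ve)=\sum_j\frac{T_j(\vz)}{p_j},\qquad\sum_jp_je_j^2=\sum_j\frac{z_j^2}{p_j}.
\end{equation}
The next lemma is a piecewise linear version of the alternative for diagonal stability due to Barker, Berman and Plemmons \cite{BBP}.

\begin{lem}\label{lem:alt}
We have $m(\veta)<0$ if and only if there are a nonempty set $\cA\subseteq\cN$ and vectors $\vz^1,\dots,\vz^N\in\R^n$, vanishing outside $\cA$, such that
\begin{equation}\label{eq:witness}
\sum_{k=1}^NT_j(\vz^k)<0,\qquad j\in\cA.
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app:alt}.
\end{proof}

The following observation shows that Theorem~\ref{thm:exact} contains Theorem~1 and Proposition~1 of \cite{RKT}.

\begin{prop}\label{prop:old}
Let the splits be constant. Suppose that the condition of \cite{RKT} holds, that is, for some $\xi_{ij}>0$ and all $i\in\cN$,
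\begin{equation}\label{eq:old}
\eta_i>\ell_i+\sum_{j\in\cP_i}\frac{w_{ji}\ell_j}{2\xi_{ji}}+\sum_{j\in\cS_i}\frac{\xi_{ij}w_{ij}\ell_i}{2}.
\end{equation}
Then $m(\veta)>0$.
\end{prop}
\begin{proof}
Take $\vp=\mathbf{1}$. Use $|\hat h_i(s)|\leq\ell_i|s|$ in each region and $|e_ie_j|\leq e_i^2/(2\xi_{ji})+\xi_{ji}e_j^2/2$ on each edge $(j,i)$. This gives $Q_{\mathbf{1}}(\ve)\geq\sum_i\delta_ie_i^2$, where $\delta_i>0$ is the slack in \eqref{eq:old}.
\end{proof}

\subsection{A sharp local condition}
The margin involves the whole network, while a region typically knows only bounds on its own slopes. For $a\geq b$ and $\sigma\in[0,1]$, define
\begin{equation}\label{eq:threshold}
\eta^\circ(a,b,\sigma)=
\begin{cases}
\sigma|b|-b,&\sigma(a+b)\leq2|b|,\\[1mm]
\dfrac{\sigma^2(a+b)}{4}-\dfrac{ab}{a+b},&\text{otherwise}.
\end{cases}
\end{equation}

\begin{thm}\label{thm:local}
Let Assumption~\ref{asm:model} hold with constant splits.
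\begin{enumerate}[(i)]
\item Suppose that $b_i\leq\beta_i\leq\alpha_i\leq a_i$ at an interior operating point, and that the indices $\veta>\mathbf{0}$ satisfy
\begin{equation}\label{eq:local}
\eta_i>\eta^\circ(a_i,b_i,\sigma_i),\qquad i\in\cN.
\end{equation}
Then the equilibrium is locally asymptotically stable for all admissible schemes with indices $\veta$, with or without integrators. This remains true if each inflow term in \eqref{eq:model} is replaced by $w_{ji}g_j(\rho_j(t-\tau_{ji}))$, with arbitrary constant delays $\tau_{ji}\geq0$.
\item Let $a\geq b$, $\sigma\in[0,1]$ and $0<\eta_1<\eta^\circ(a,b,\sigma)$. Then there are a directed ring without delays, an interior operating point with $\mathbf{u}^*>\mathbf{0}$, and indices $\eta_2,\dots,\eta_n>0$ with the following properties. Region~1 has $(\alpha_1,\beta_1,\sigma_1)=(a,b,\sigma)$. Every other region has $\alpha_j=\beta_j>0$ and satisfies \eqref{eq:local} with $a_j=b_j=\alpha_j$. Finally, $m(\veta)<0$, so Theorem~\ref{thm:exact}(ii) applies.
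\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\begin{rem}
The necessity statements concern the whole class of Definition~\ref{def:adm}. A particular scheme, or a smaller class such as proportional schemes, may be stabilizing with smaller indices. When $m(\veta)=0$, no claim is made for schemes that only attain the indices $\veta$. The instability in Theorem~\ref{thm:exact}(ii) is local, so it is unaffected by actuator limits that are inactive at $\mathbf{u}^*$. Condition \eqref{eq:local} is sharp over all networks. On a fixed network it may be conservative, and it need not follow from \eqref{eq:old}.
\end{rem}

Theorems~\ref{thm:exact} and \ref{thm:local} answer the two parts of Problem~\ref{prb}, the second for constant splits.

\section{Examples\label{sec:examples}}
The splits are constant in this section.

\subsection{Differentiable diagrams}
If $\alpha_i=\beta_i=k_i$ for all $i$, then $\hat{\vF}$ is linear and $m(\veta)>0$ is a diagonal stability condition, which is a linear matrix inequality in $\vp$. The local threshold becomes $\sigma_i|k_i|-k_i$. A congested region ($k_i<0$) thus needs $\eta_i>(1+\sigma_i)|k_i|$. A free-flowing region ($k_i\geq0$) passes with every positive index, whereas \eqref{eq:old} always requires $\eta_i>\ell_i$.

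\subsection{Operation at a corner}
Consider a triangular MFD at its critical density, with slopes $a>0>b$ and $\sigma>0$. The threshold is $(1+\sigma)|b|$ as long as $a\leq(1+2/\sigma)|b|$. For larger $a$ it increases, and it is asymptotic to $\sigma^2a/4$.

Corners matter even without congestion. If $a>b>0$ and $\sigma=1$, then
\begin{equation*}
\eta^\circ(a,b,1)=\frac{(a-b)^2}{4(a+b)}>0.
\end{equation*}
Theorem~\ref{thm:local}(ii) then gives an unstable ring in which every MFD is increasing at the operating point. If the corner is replaced by either of its two tangents, the same ring is stable for all positive indices. Hence it is not sufficient to test the one-sided linearizations separately.

\subsection{Maximum throughput with reversible routing}
Suppose that every region operates at a corner with $-\alpha_i\leq\beta_i<0$. Suppose also that edges occur in opposite pairs and that $\nu_iw_{ij}=\nu_jw_{ji}$ for some $\boldsymbol{\nu}>\mathbf{0}$. The latter holds for symmetric splits, and on two-way trees with positive splits. We claim that
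\begin{equation}\label{eq:reversible}
m(\veta)=\min_i\,(\eta_i-|\beta_i|).
\end{equation}
The upper bound follows by taking $\ve=\mathbf{1}_i$ in \eqref{eq:margin}. For the lower bound, take $p_i=\alpha_i/\nu_i$ and write $\hat h_j(z_j)=\alpha_jt_jz_j$. Here $t_j=1$ if $z_j\leq0$, and $t_j=\beta_j/\alpha_j\in[-1,0)$ otherwise. By \eqref{eq:Tconst} and \eqref{eq:QT},
\begin{equation*}
Q_{\vp}=\sum_j\Big(\frac{\eta_j}{p_j}+\nu_jt_j\Big)z_j^2-\sum_{\{i,j\}}\nu_jw_{ji}(t_i+t_j)z_iz_j,
\end{equation*}
where the last sum is over unordered adjacent pairs. A pair contributes a nonnegative amount unless $z_i,z_j<0$, in which case it contributes at least $-\nu_iw_{ij}z_i^2-\nu_jw_{ji}z_j^2$. Since $\sigma_j\leq1$, these losses are covered by the terms $\nu_jz_j^2$ with $z_j<0$. Hence $Q_{\vp}\geq\sum_j(\eta_j+\beta_j)p_je_j^2$, which proves \eqref{eq:reversible}.

For such networks, the exact requirement at maximum throughput is set by the congested slope alone.

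\subsection{Only Lipschitz constants are known}
With the information used in \cite{RKT}, we take $a_i=-b_i=\ell_i$, and \eqref{eq:local} becomes
\begin{equation*}
\eta_i>(1+\sigma_i)\ell_i.
\end{equation*}
The right side is at most $2\ell_i$ on every graph. In contrast, let $n-1$ regions each send a fraction $w>0$ to region~1, let all $\ell_i=\ell$, and put $\bar\eta=\max_i\eta_i$. At the senders, \eqref{eq:old} forces $\xi_{j1}<2(\bar\eta-\ell)/(w\ell)$. At region~1 it then forces
\begin{equation*}
\bar\eta>\ell\big(1+\tfrac12w\sqrt{n-1}\big).
\end{equation*}
So the improvement is unbounded, even if the $\xi_{ij}$ are optimized.

\section{Numerical Results\label{sec:numerical}}
We evaluate \eqref{eq:old} and \eqref{eq:local} with the parameters tabulated for the 6-region network in \cite{RKT}. The nominal MFDs are triangular, with free-flow speed $\psi_i$ and critical density $\rho_i^C$, and the uncertainty has Lipschitz constant $0.2\psi_i$. All slopes of all resulting diagrams lie between
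\begin{align*}
b_i&=-\frac{L_i}{l_i}\frac{\psi_i\rho_i^C}{\rho_i^J-\rho_i^C}-0.2\psi_i\quad\text{and}\\
a_i&=\ell_i=\frac{L_i}{l_i}\psi_i+0.2\psi_i.
\end{align*}
The thresholds in Table~\ref{tab} are therefore valid at every interior operating point. The first case of \eqref{eq:threshold} applies in all six regions.

\begin{table}[t]
\centering
\caption{Thresholds for the 6-region network (slopes, thresholds and gains in km/h, rounded)}
\label{tab}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{lrrrrrr}
\toprule
Region&1&2&3&4&5&6\\
\midrule
$\sigma_i$&0.75&0.65&0.70&0.84&0.70&0.85\\
$a_i=\ell_i$&66.0&84.8&84.1&83.3&81.4&86.4\\
$-b_i$&23.2&29.7&32.2&28.4&25.4&27.1\\
Bound \eqref{eq:old}, $\xi_{ij}=1$&113.0&130.2&146.2&152.6&134.9&173.0\\
Bound \eqref{eq:local}&40.6&48.9&54.7&52.2&43.2&50.1\\
Gains used in \cite{RKT}&63.3&65.1&83.9&91.5&73.3&111.4\\
\bottomrule
\end{tabular}
\end{table}

With the choice $\xi_{ij}=1$ made in \cite{RKT}, the bound \eqref{eq:old} is between 2.6 and 3.5 times the new one. The last row lists the proportional gains simulated in \cite{RKT}. In regions 1, 2, 3 and 5 they are below $\ell_i$, so with the tabulated parameters they do not satisfy \eqref{eq:old} for any $\xi_{ij}$. They all satisfy \eqref{eq:local}. Theorem~\ref{thm:local} therefore certifies local stability for those gains, provided the actuator limits are inactive at equilibrium.

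\section{Conclusions\label{sec:conclusions}}
We determined the passivity indices above which every admissible decentralized VAC scheme locally stabilizes an interior operating point of a network with concave MFDs. The characterization covers corners and density-dependent splits, and a negative margin is always witnessed by polynomial schemes of order at most two. For constant splits, we derived a closed-form regional threshold that holds for all graphs and constant delays and is sharp over all networks. The results are local. Regions of attraction under active saturation, and exact thresholds for smaller controller classes at corners, remain to be studied.

\appendices

\section{Proof of Lemma~\ref{lem:osc}\label{app:osc}}
\begin{proof}
For $V=|x|^2/2$ we have
\begin{equation}\label{eq:Vosc}
\dot V=\kappa|x|^2=(K-2\eta)eE-(K-\eta)E^2.
\end{equation}
Hence $-ev-\eta e^2-\dot V=(K-\eta)(e-E)^2\geq0$, which is \eqref{eq:passive}.

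Let $e$ be constant. Since $Jx$ is orthogonal to $x$, the only equilibrium is $x=0$. The right side of \eqref{eq:Vosc} is bounded above as a function of $E$, so solutions exist for all $t\geq0$. A nonzero solution stays nonzero and satisfies $\dot\theta=1$ and $\dot r=\kappa r$. The variable $X=r^{2-d}/(d-2)$ is positive, tends to infinity exactly when $r\to0$, and obeys
\begin{equation}\label{eq:Xdot}
\dot X=-\phi(\theta)\big[(K-2\eta)e-(K-\eta)E\big].
\end{equation}
As $\phi$ has zero mean, it has a bounded primitive $\Phi$, and
\begin{equation}\label{eq:Xmono}
\frac{d}{dt}\big[X+(K-2\eta)e\,\Phi(\theta)\big]=(K-\eta)r^d\phi(\theta)^2\geq0.
\end{equation}
Thus $X(t)\geq X(0)-2|(K-2\eta)e|\max|\Phi|$, which proves Lyapunov stability. If the bracket in \eqref{eq:Xmono} were bounded, $r$ would be bounded away from zero. The right side of \eqref{eq:Xmono} would then have an infinite integral, because $\langle\phi^2\rangle>0$. This is a contradiction. Hence the bracket tends to infinity, and so $r\to0$.
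\end{proof}

\section{Proof of Lemma~\ref{lem:alt}\label{app:alt}}
\begin{proof}
Note that $T_j(t\vz)=t^2T_j(\vz)$ for $t\geq0$, and that $T_j(\vz)=0$ if $z_j=0$. Put $T_j^\epsilon(\vz)=T_j(\vz)+\epsilon z_j^2$.

Suppose that \eqref{eq:witness} holds, and discard any zero vectors. For small $\epsilon>0$,
\begin{equation}\label{eq:Teps}
\sum_kT_j^\epsilon(\vz^k)\leq0,\qquad j\in\cN.
\end{equation}
Given $\vp>\mathbf{0}$, some $k$ therefore satisfies $\sum_jT_j^\epsilon(\vz^k)/p_j\leq0$. By \eqref{eq:QT}, $m(\veta)\leq-\epsilon$.

Conversely, let $0<\epsilon<-m(\veta)$. Let $\mathcal{C}$ be the convex hull of $\{(T_j^\epsilon(\vz))_{j\in\cN}:|\vz|=1\}$, which is compact. Suppose that $\mathcal{C}$ does not meet the closed nonpositive orthant. Strict separation gives $\mathbf{s}\geq\mathbf{0}$ with $\min_{\mathbf{c}\in\mathcal{C}}\mathbf{s}^T\mathbf{c}>0$, and by compactness we may perturb $\mathbf{s}$ so that $\mathbf{s}>\mathbf{0}$. With $p_j=1/s_j$, \eqref{eq:QT} gives $m(\veta)\geq-\epsilon$, a contradiction.

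Hence some convex combination of the generating points lies in that orthant. Multiplying each unit vector by the square root of its coefficient gives vectors $\vz^k$, not all zero, that satisfy \eqref{eq:Teps}. Then \eqref{eq:witness} holds with $\cA$ equal to the union of their supports.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}\label{app:exact}}

\begin{proof}[Proof of part (i)]
We use a weighted sum of storage functions, as in \cite{MoylanHill,Arcak}. Choose $\vp$ such that $Q_{\vp}$ is positive definite, and let $V=\sum_ip_iW_i$. By \eqref{eq:expansion} and \eqref{eq:Wdot}, there is $\epsilon>0$ such that
\begin{equation}\label{eq:decrease}
\dot V\leq-\epsilon|\ve|^2
\end{equation}
on a closed ball around the origin. Shrink the ball so that its projection $\mathcal{K}_i$ on the $x_i$ coordinates lies in the region of attraction of $\dot x_i=\chi_i(x_i,0)$. Since $V$ is positive definite, the origin is stable, and solutions that start close enough remain in the ball. Consider any such solution.

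By \eqref{eq:decrease}, $|\ve|^2$ is integrable. Since $\dot{\ve}$ is bounded, $\ve\to\mathbf{0}$.

For $x_i$ we use the converging-input argument of \cite{Sontag}. Attraction is uniform on compact sets. So for each $\delta>0$ there is $t_\delta$ such that every solution of $\dot x_i=\chi_i(x_i,0)$ starting in $\mathcal{K}_i$ has norm at most $\delta$ at time $t_\delta$. Since $e_i\to0$ and $\chi_i$ is locally Lipschitz, Gronwall's inequality on $[t,t+t_\delta]$ gives $|x_i(t+t_\delta)|\leq2\delta$ for all large $t$. Thus $x_i\to0$.

Finally, integrating \eqref{eq:dev} gives $\int_t^{t+1}v_i\,ds\to0$. In a region with an integrator, $y_i(x_i,e_i)\to0$ and $\dot\zeta_i\to0$, so $\zeta_i\to0$ as well.
\end{proof}

\begin{proof}[Proof of part (ii)]
We turn the certificate of Lemma~\ref{lem:alt} into a periodic density profile and let the schemes \eqref{eq:osc} track it. Realizing a convex combination by signals with disjoint time supports is the device behind S-procedure losslessness \cite{MegretskiTreil}. Instability is then shown by a Chetaev-type function with an averaging correction; see \cite{Khalil} for these two techniques.

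\textit{Step 1: a periodic profile.}
Take $\cA$ and $\vz^1,\dots,\vz^N$ from Lemma~\ref{lem:alt}. For $0<\delta<1/N$, choose $N$ disjoint subintervals of $[0,\pi]$ of length $\delta\pi$. Let $\boldsymbol{\phi}^\delta$ equal $\delta^{-1/2}\vz^k$ on the $k$th interval and zero elsewhere, extended with period $\pi$. Then
\begin{equation*}
\langle T_j(\boldsymbol{\phi}^\delta)\rangle=\sum_kT_j(\vz^k),\qquad\langle\boldsymbol{\phi}^\delta\rangle=\delta^{1/2}\sum_k\vz^k,
\end{equation*}
and the $L^2$ norm of $\boldsymbol{\phi}^\delta$ does not depend on $\delta$. By \eqref{eq:T}, the map $\boldsymbol{\phi}\mapsto\langle T_j(\boldsymbol{\phi})\rangle$ is Lipschitz on bounded subsets of $L^2([0,\pi];\R^n)$. For small $\delta$ we may therefore subtract the mean of $\boldsymbol{\phi}^\delta$, and then truncate its Fourier series, without losing the strict inequalities \eqref{eq:witness}.

This gives functions $\phi_j$ of the form \eqref{eq:phi} with a common $D$, such that $\phi_j\equiv0$ for $j\notin\cA$ and $\langle T_j(\boldsymbol{\phi})\rangle<0$ for $j\in\cA$. In particular, $\phi_j\not\equiv0$ for $j\in\cA$. By continuity, there are $c>0$ and $\vartheta_0\in(0,\pi)$ such that the shifted functions $\varphi_j(t)=\phi_j(t+\vartheta_j)$ satisfy
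\begin{equation}\label{eq:meanT}
\langle T_j(\boldsymbol{\varphi})\rangle\leq-4c,\qquad j\in\cA,
\end{equation}
whenever all $|\vartheta_j|<\vartheta_0$.

\textit{Step 2: the closed loop.}
Region $j\in\cA$ uses \eqref{eq:osc} with $\phi_j$ and $\eta_j$. Every other region uses $v_j=-Ke_j$, and we set $E_j=0$ there. The common gain $K$ is chosen below.

Let $\mathcal{I}$ be the set of states with $\vrho$ in the interior of $\cB$, and with $x_j\neq0$ and $|\arg x_j|<\vartheta_0$ for all $j\in\cA$. It is open and has the origin on its boundary. Along a solution starting in $\mathcal{I}$, each $r_j=|x_j|$ stays positive, and the phase of $x_j$ is $t+\vartheta_j$, where $\vartheta_j=\arg x_j(0)$. Put
\begin{equation*}
R_j=r_j^d,\qquad R=\sum_{j\in\cA}R_j,\qquad\tilde{\ve}=\ve-\vE.
\end{equation*}
Then $E_j=R_j\varphi_j$ and $\dot R_j=d\kappa_jR_j$ for $j\in\cA$, and $v_i=-K\tilde e_i$ for all $i$. For $j\in\cA$, also define
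\begin{equation*}
G_j=T_j(\boldsymbol{\varphi})-L_j\varphi_j\dot\varphi_j,\quad H_j(t)=\int_0^t\big(G_j-\langle G_j\rangle\big)ds.
\end{equation*}
The function $H_j$ is periodic, and $\langle G_j\rangle\leq-4c$ by \eqref{eq:meanT}.

Let $\Lambda$ be a Lipschitz constant of $\vF$ for the norm $\|\cdot\|_1$, and let $A$ bound all $|\phi_j|$ and $|\phi_j'|$. Choose $C$ such that $|H_j|\leq C$ for all $j$, all times and all phases, and
\begin{equation*}
C\geq(1+A)\big(\Lambda+2\max_i\eta_i+(1+d)\max_iL_i\big).
\end{equation*}
This constant does not depend on $K$. Now set $K=C+C^2/c$.

Since $K>\max_i\eta_i$, all the schemes are admissible with indices $\veta$, by Lemma~\ref{lem:osc}. At a closed-loop equilibrium, every $x_j$ is zero and $K\ve=-\vF(\ve)$. Since $K>\Lambda$, the origin is the only equilibrium.

Choose an open ball $\cO$ around the origin on whose closure $\vrho$ and $\vrho^*+\vE$ lie in the interior of $\cB$, and
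\begin{equation}\label{eq:O}
|\kappa_j|\leq\min\Big\{1,\frac{c}{dC}\Big\},\quad A\|\vF(\vE)-\hat{\vF}(\vE)\|_1\leq cR.
\end{equation}
This is possible because $\kappa_j$ vanishes at the origin, $\|\vE\|_1\leq AR$, and \eqref{eq:expansion} holds. Steps 3 and 4 apply to a solution starting in $\mathcal{I}$ at the times when it lies in $\cO$.

\textit{Step 3: the amplitudes.}
For $j\in\cA$, let $X_j=r_j^{2-d}/(d-2)$. Identity \eqref{eq:Xdot} holds for any input, and its bracket equals $(K-2\eta_j)\tilde e_j-\eta_jE_j$. By \eqref{eq:dev}, $K\tilde e_j=-L_j\dot e_j-F_j(\ve)$. Hence
\begin{align*}
\frac{d}{dt}(X_j-L_j\varphi_je_j)={}&\varphi_j\big(F_j(\ve)+\eta_jE_j\big)-L_j\dot\varphi_jE_j\\
&+(2\eta_j\varphi_j-L_j\dot\varphi_j)\tilde e_j.
\end{align*}
Sum over $j\in\cA$ and replace $\vF(\ve)$ by $\hat{\vF}(\vE)$. By \eqref{eq:O}, this changes the sum by at most $A\Lambda\|\tilde{\ve}\|_1+cR$. Since $\varphi_i=0$ outside $\cA$, \eqref{eq:separable} and \eqref{eq:T} give
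\begin{equation*}
\sum_{i\in\cA}\varphi_i\big(\hat F_i(\vE)+\eta_iE_i\big)=\sum_{j\in\cA}R_jT_j(\boldsymbol{\varphi}).
\end{equation*}
The right side is linear in the $R_j$, so no control of their ratios is needed. We obtain
\begin{equation*}
\frac{d}{dt}\sum_{j\in\cA}(X_j-L_j\varphi_je_j)\leq\sum_{j\in\cA}R_jG_j+cR+C\|\tilde{\ve}\|_1.
\end{equation*}
Next, \eqref{eq:O} gives $\frac{d}{dt}(R_jH_j)\geq R_j(G_j-\langle G_j\rangle)-cR_j$. Subtracting and using $\langle G_j\rangle\leq-4c$, we find
\begin{equation}\label{eq:amp}
\frac{d}{dt}\sum_{j\in\cA}(X_j-L_j\varphi_je_j-R_jH_j)\leq-2cR+C\|\tilde{\ve}\|_1.
\end{equation}

\textit{Step 4: the tracking error.}
For every $i\in\cN$,
\begin{equation*}
L_i\dot{\tilde e}_i=-K\tilde e_i-F_i(\ve)-L_i\dot E_i.
\end{equation*}
We have $\|\vF(\ve)\|_1\leq\Lambda\|\tilde{\ve}\|_1+\Lambda AR$. For $i\in\cA$, we also have $|\dot E_i|=R_i|\dot\varphi_i+d\kappa_i\varphi_i|\leq(1+d)AR_i$. Hence the locally absolutely continuous function $Y=\sum_iL_i|\tilde e_i|$ satisfies, almost everywhere,
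\begin{equation}\label{eq:track}
\dot Y\leq-(K-C)\|\tilde{\ve}\|_1+CR=-\frac{C^2}{c}\|\tilde{\ve}\|_1+CR.
\end{equation}

\textit{Step 5: escape.}
Define
\begin{equation*}
\Psi=\sum_{j\in\cA}(X_j-L_j\varphi_je_j-R_jH_j)+\frac{c}{C}\,Y.
\end{equation*}
By \eqref{eq:amp} and \eqref{eq:track}, $\dot\Psi\leq-cR$ almost everywhere while the solution is in $\cO$. Since $\cO$ is bounded, there is a constant $B$ with $|\Psi-\sum_jX_j|\leq B$ at those times.

Suppose that a solution starting in $\mathcal{I}$ lies in $\cO$ for all $t\geq t_0$. Then $0<X_j(t)\leq\Psi(t_0)+B$, so $R$ is bounded away from zero. It follows that $\Psi\to-\infty$, which contradicts $\Psi\geq-B$.

Thus no solution starting in $\mathcal{I}$ eventually remains in $\cO$, and none converges to the origin. Since $\mathcal{I}$ contains states arbitrarily close to the origin, the origin is unstable.
\end{proof}

\begin{proof}[Proof of the final assertion]
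If $m(\veta)\geq0$ and $\veta'>\veta$, then $m(\veta')>0$ by monotonicity and \eqref{eq:shift}, and part (i) applies. If $m(\veta)<0$, then $m(\veta+\epsilon\mathbf{1})<0$ for small $\epsilon>0$, and part (ii) applies to these indices.
\end{proof}

\section{Proof of Theorem~\ref{thm:local}\label{app:local}}
We first give two descriptions of the threshold. The first is a multiplier condition of circle-criterion type \cite{Khalil}, and the second is its dual.

\begin{lem}\label{lem:threshold}
Let $a\geq b$, $\sigma\in[0,1]$ and $\eta^\circ=\eta^\circ(a,b,\sigma)$.
\begin{enumerate}[(i)]
\item If $\eta>\eta^\circ$, there is $\lambda>0$ such that
\begin{equation}\label{eq:lambda}
\eta>\frac{\sigma^2\lambda}{4}+\frac{k^2}{\lambda}-k,\qquad k\in[b,a].
\end{equation}
\item There is $\omega\in[0,1]$ such that $\eta^\circ=\sigma\sqrt{\mu_2}-\mu_1$, where $\mu_1=\omega a+(1-\omega)b$ and $\mu_2=\omega a^2+(1-\omega)b^2$.
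\end{enumerate}
\end{lem}
\begin{proof}
The right side of \eqref{eq:lambda} is convex in $k$. Its value at $a$ minus its value at $b$ is $(a-b)(a+b-\lambda)/\lambda$. So for positive $\lambda\geq a+b$ it suffices to check $k=b$.

Suppose that $\sigma(a+b)\leq2|b|$. Then (ii) holds with $\omega=0$. For (i), take $\lambda=2|b|/\sigma$ if $\sigma b\neq0$, and take $\lambda$ large if $\sigma=0$. If $\sigma>0$ and $b=0$, then $a=0$, and a small $\lambda$ works.

Suppose that $\sigma(a+b)>2|b|$. For $\lambda=a+b>0$ and $k=b$, the right side of \eqref{eq:lambda} equals $\eta^\circ$, which proves (i). Since $|b|<\sigma(a+b)/2\leq a$, there is $\omega\in[0,1]$ with $\sqrt{\mu_2}=\sigma(a+b)/2$. The identity $k^2=(a+b)k-ab$ for $k\in\{a,b\}$ gives $\mu_1=(\mu_2+ab)/(a+b)$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(i)]
We allow delays from the start. The argument bounds the gain of each region from inflow to outflow, and then combines the bounds with weights, as in the network small-gain theorem \cite{MoylanHill}. Let
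\begin{equation*}
q_i(t)=\sum_{j\in\cP_i}w_{ji}h_j\big(e_j(t-\tau_{ji})\big),
\end{equation*}
so that $L_i\dot e_i=-h_i(e_i)+q_i+v_i$. By Lemma~\ref{lem:threshold}(i) and continuity, there are $\lambda_i,\epsilon_i>0$ and $\bar\sigma_i>\sigma_i$ such that
\begin{equation*}
\eta_i+k\geq\epsilon_i+\frac{\bar\sigma_i^2\lambda_i}{4}+\frac{k^2}{\lambda_i}
\end{equation*}
for all $k$ in an open interval containing $[b_i,a_i]$. For small $|e_i|$, we have $h_i(e_i)=ke_i$ with $k$ in that interval. As in \eqref{eq:Wdot}, $\dot W_i\leq-(\eta_i+k)e_i^2+e_iq_i$. Put $\bar h_i(t)=\bar\sigma_ih_i(e_i(t))$. The inequality $e_iq_i\leq\bar\sigma_i^2\lambda_ie_i^2/4+q_i^2/(\bar\sigma_i^2\lambda_i)$ then gives
\begin{equation}\label{eq:gain}
\dot W_i\leq-\epsilon_ie_i^2+\frac{q_i^2-\bar h_i^2}{\bar\sigma_i^2\lambda_i}.
\end{equation}

Let $M_{ji}=w_{ji}/\bar\sigma_j$ for $(j,i)\in\cE$, and $M_{ji}=0$ otherwise. All row sums of $M$ are less than one. Hence $\boldsymbol{\nu}=\sum_{l\geq0}(M^T)^l\mathbf{1}$ is finite and positive, and $\sum_jM_{ji}\nu_j\leq\nu_i$. Since $q_i(t)=\sum_jM_{ji}\bar h_j(t-\tau_{ji})$, the Cauchy--Schwarz inequality gives
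\begin{equation}\label{eq:schur}
\frac{q_i(t)^2}{\nu_i}\leq\sum_{j\in\cP_i}\frac{M_{ji}}{\nu_j}\bar h_j(t-\tau_{ji})^2.
\end{equation}
Set $p_i=\bar\sigma_i^2\lambda_i/\nu_i$ and
\begin{equation*}
V=\sum_ip_iW_i+\sum_{(j,i)\in\cE}\frac{M_{ji}}{\nu_j}\int_{t-\tau_{ji}}^t\bar h_j(s)^2\,ds.
\end{equation*}
By \eqref{eq:gain} and \eqref{eq:schur},
\begin{equation*}
\dot V\leq-\sum_ip_i\epsilon_ie_i^2-\sum_j\frac{\bar h_j^2}{\nu_j}\Big(1-\sum_iM_{ji}\Big).
\end{equation*}
So \eqref{eq:decrease} holds whenever the current state is near the origin. Moreover, $V\geq\sum_ip_iW_i$, and the initial value of $V$ is small when the initial state and density history are uniformly small. This proves stability. The convergence argument for Theorem~\ref{thm:exact}(i) applies unchanged, because $\ve\to\mathbf{0}$ implies $q_i\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}(ii)]
We construct a certificate \eqref{eq:witness} with $N=2$ and $\cA=\cN$ on the ring $1\to2\to\dots\to n\to1$. Write $Z_j=(z_j^1,z_j^2)\in\R^2$, identify region $n+1$ with region~1, and apply $\hat h_j$ componentwise. By \eqref{eq:Tconst}, we need
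\begin{equation}\label{eq:ring}
\eta_j|Z_j|^2+\hat h_j(Z_j)^T\big(Z_j-w_{j,j+1}Z_{j+1}\big)<0
\end{equation}
for all $j$. The free-flowing regions will rotate $Z_2$ back to $Z_1$ in many small steps, which is the mechanism behind the secant criterion \cite{Arcak}.

Take $\omega,\mu_1,\mu_2$ from Lemma~\ref{lem:threshold}(ii), so that $0<\eta_1<\sigma\sqrt{\mu_2}-\mu_1$. Since $\mu_1^2\leq\mu_2$, this forces $\mu_2>0$. Choose $s\in(0,1)$ with $\eta_1+\mu_1<s\sigma\sqrt{\mu_2}$. Give region~1 the slopes $(a,b)$ and the split $w_{12}=\sigma$, and set
\begin{equation*}
Z_1=\big(-\sqrt{\omega},\sqrt{1-\omega}\big),\qquad Z_2=\frac{s}{\sqrt{\mu_2}}\,\hat h_1(Z_1).
\end{equation*}
Then $|Z_1|=1$, $\hat h_1(Z_1)^TZ_1=\mu_1$, $|\hat h_1(Z_1)|^2=\mu_2$ and $|Z_2|=s$. Thus \eqref{eq:ring} holds for $j=1$.

Since $\cos^l(\pi/l)\to1$ as $l\to\infty$, we can choose an integer $l\geq3$ with $s^{-1/l}\cos(\pi/l)>1$. Let $n=l+1$, and let $\gamma\in[-\pi,\pi]$ be the angle from $Z_2$ to $Z_1$. For $j=2,\dots,n$, obtain $Z_{j+1}$ by rotating $Z_j$ through $\gamma/l$ and multiplying by $s^{-1/l}$. Then $Z_{n+1}=Z_1$, as required. Give regions $2,\dots,n$ a common slope $\alpha_j=\beta_j=k>0$ and a common split $w\in(0,1)$ with $ws^{-1/l}\cos(\pi/l)>1$. For these regions, the left side of \eqref{eq:ring} equals
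\begin{equation*}
|Z_j|^2\big(\eta_j+k-kws^{-1/l}\cos(\gamma/l)\big),
\end{equation*}
which is negative for small $\eta_j>0$. By Lemma~\ref{lem:alt}, $m(\veta)<0$. These regions satisfy \eqref{eq:local}, because $\eta^\circ(k,k,w)=(w-1)k<0$.

Finally, choose piecewise linear concave MFDs and interior operating densities with the stated slopes, such that $g_1(\rho_1^*)=g^*>0$ and $g_j(\rho_j^*)=g^*/\sqrt w$ for $j\geq2$. Then $u_1^*=(1-\sqrt w)g^*$, $u_2^*=(1/\sqrt w-\sigma)g^*$, and $u_j^*=(1-w)g^*/\sqrt w$ for $j\geq3$. All of these are positive.
\end{proof}

\end{document}
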